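\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sp}{\mathcal S}
\newcommand{\BB}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Multiclass Learning with Polynomial Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the simplex losses of Mroueh, Poggio, Rosasco and Slotine for $T$ classes, the half space SVM has one dual variable per example and is inconsistent, while the consistent losses have $T-1$. We ask how fast the relaxation error can decrease with the number of dual variables per example when the number of classes is arbitrary. The answer is exponentially fast. For every $T$ and $\theta$ we construct a convex loss with fewer than $2+2.59\log_2(1/\theta)$ dual variables per example. It is consistent, with a square root comparison inequality, wherever some class has probability at least $\theta$, so its relaxation error is at most $\theta$ on every distribution. Conversely, $\log_2(1/\theta)-1$ dual variables are necessary once $T\ge1/\theta$. Losses that read a few coordinates of the prediction, as label trees do, need exponentially more when $T$ is large.
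\end{abstract}

\section{Introduction}

Classification problems with very many classes call for methods whose size does not grow with the number $T$ of classes. This was one motivation for the simplex coding framework of \cite{mprs}, which contains two extensions of the SVM. The half space loss (SH-SVM) depends on the prediction through one score, so its dual has one variable per example, as in the binary case. It is not consistent unless an expensive constraint is added. The cone loss (SC-SVM), related to \cite{llw}, is consistent and has $T-1$ dual variables per example. Simplex least squares (S-LS) also has $T-1$ coefficients per example, although they are all computed from the same matrix.

It is natural to ask what can be achieved in between. \emph{With $r$ dual variables per example, and no bound on the number of classes, how small can the relaxation error of a convex loss be?} Label trees and short output codes do not answer this question, since they need $r$ to grow at least like $\log T$.

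We show that the best error is $2^{-\Theta(r)}$. The construction replaces the vertices of the simplex by points of the moment curve. A prediction is then a list of $r$ polynomials, and the loss of a label depends only on their values at one node. A single score can carry many equations, and each new polynomial halves the probability that can remain unresolved. In the simpler case where at most $k$ classes are possible at each input, an explicit least squares loss with at most $\lceil\log_2k\rceil+1$ scores is consistent, and this is optimal to within one score. These results count variables. The constants and the required numerical precision still grow with $T$.

Section~\ref{sec:back} states the problem and reviews earlier work. Section~\ref{sec:code} introduces the coding and the losses, and Section~\ref{sec:theory} gives the upper and lower bounds. The associated kernel methods are described in Section~\ref{sec:algo}. All proofs are in the appendix.

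\section{Problem Statement and Previous Work}\label{sec:back}

Let $(X,Y)$ take values in $\XX\times\YY$, where $\YY=\{1,\dots,T\}$ and $T\ge2$. Write $\Delta$ for the set of probability vectors on $\YY$, $\rho_\XX$ for the law of $X$, and $\rho(x)\in\Delta$ for the conditional law of $Y$. The risk $R(b)=\mathbb P(b(X)\ne Y)$ is minimized by the Bayes rule $b_\rho$, which returns a mode of $\rho(x)$.

A relaxation consists of a loss $V:\YY\times\R^d\to[0,\infty)$, convex in its second argument, and a decoding map $D:\R^d\to\YY$. For measurable $f:\XX\to\R^d$ put $\EE(f)=\mathbb E\,V(Y,f(X))$, and let $\EE^*$ be the infimum of $\EE$.

\begin{definition}[Rank]
A loss has rank at most $r$ if $V(y,f)=\Phi_y(A_yf)$ for every $y$, with $A_y:\R^d\to\R^r$ affine and $\Phi_y$ convex. The entries of $A_yf$ are the scores of $y$. The loss reads $r$ coordinates if each $A_y$ selects at most $r$ coordinates of $f$.
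\end{definition}

Tikhonov regularization with a loss of rank $r$ has a dual with $r$ variables per example, whatever the dimension $d$ (Section~\ref{sec:algo}). SH-SVM has rank $1$, while SC-SVM and S-LS have rank $T-1$.

\subsection{Relaxation Error}

For $p\in\Delta$, $f\in\R^d$ and $j\in\YY$, let
\[
\EE_p(f)=\sum_yp_yV(y,f),\qquad \delta_p(f)=\EE_p(f)-\inf\EE_p,\qquad \reg_p(j)=\max_yp_y-p_j .
\]
Then $\EE(f)-\EE^*=\mathbb E\,\delta_{\rho(X)}(f(X))$ and $R(D(f))-R(b_\rho)=\mathbb E\reg_{\rho(X)}(D(f(X)))$. The \emph{error floor} of $(V,D)$ on a set $\PP\subseteq\Delta$ is
\[
\sup\Big\{\limsup_n\reg_p(D(f_n))\ :\ p\in\PP,\ \delta_p(f_n)\to0\Big\}.
\]
It is the excess risk that may remain after the surrogate problem has been solved. The pair is \emph{calibrated} on $\PP$ if the floor is zero. We use two classes of distributions,
\[
\HH_\theta=\{p\in\Delta:\max_yp_y\ge\theta\},\qquad \Sp_k=\{p\in\Delta:|\operatorname{supp}p|\le k\}.
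\]
Outside $\HH_\theta$ every label has regret less than $\theta$. Calibration on $\HH_\theta$ therefore implies a floor of at most $\theta$ on $\Delta$.

\medskip\noindent{\bf Previous Work.}
The theory of calibration and comparison inequalities was developed in \cite{bjm,zhang04,tb}. The size of a convex loss has mostly been measured by $d$. Ramaswamy and Agarwal \cite{ra} showed that calibration on $\Delta$ requires $d\ge T-1$. Dimension $\lceil\log_2T\rceil$ suffices on $\HH_\theta$ when $\theta>1/2$ \cite{aa,nueve}. Positive floors are studied in \cite{osokin} and, for multilabel problems, in \cite{jaccard}. Nearly orthogonal codes give floor $\theta$ with $O(\theta^{-2}\log T)$ outputs \cite{zs}. On $\Sp_k$, compressed sensing uses $O(k\log T)$ outputs \cite{hsu}, and the classical method of moments uses $2k-1$. In all these constructions the rank equals the dimension.

Hierarchical softmax and conditional probability trees \cite{mb,cpt} have dimension $T-1$, read $\lceil\log_2T\rceil$ coordinates, and are calibrated on $\Delta$. Angle-based losses \cite{zl} have rank one and can be Fisher consistent when all class probabilities are positive. By Theorem~\ref{thm:lower} below, their floor on $\Delta$ is at least $1/3$ when $T\ge3$. Losses that use extra randomness, such as sampled negative labels, are outside our setting.

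\section{A Relaxation Approach with Few Scores}\label{sec:code}

\noindent{\bf Polynomial Coding.}
We give each label several code vectors, of different lengths, and compute one score from each.

\begin{definition}[Polynomial Coding]\label{def:code}
Fix nodes $1\le t_1<\dots<t_T$ and degrees $m_1,\dots,m_r\ge1$, and let $d=\sum_jm_j$. The code vectors of $y$ are $c^j_y=(1,t_y,\dots,t_y^{m_j-1})$. We identify $f=(f^1,\dots,f^r)\in\R^d$ with the monic polynomials
\[
P_j(t)=t^{m_j}-\sum_{0\le a<m_j}f^j_at^a,\qquad\text{so that}\qquad P_j(t_y)=t_y^{m_j}-\scal{c_y^j}{f^j}.
\]
A polynomial loss is $V(y,f)=\Phi(P_1(t_y),\dots,P_r(t_y))$, where $\Phi:\R^r\to[0,\infty)$ is convex and even in each argument. Given a compact set $\PP\subseteq\Delta$ containing the point masses, the decoding is
\[
D(f)=\argmin_{y\in\YY}\ \min\{\delta_p(f):p\in\PP,\ y\text{ is a mode of }p\},
\]
with ties broken by the smallest label.
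\end{definition}

A polynomial loss is convex and has rank at most $r$. The decoding returns a mode of the admissible distribution for which $f$ is closest to optimal. Throughout, $\BB$ denotes the cube $[-M,M]^r$ with $M=1+t_T^{\max_jm_j}$.

\medskip\noindent{\bf Polynomial Loss Functions.}
The Polynomial Least Squares loss ({\bf P-LS}) has a parameter $k\ge1$. It uses the nodes $t_y=y$ and $s=\lceil\log_2\min\{2k,T\}\rceil$ polynomials, written $Q_1,\dots,Q_s$, of degrees $1,2,4,\dots,2^{s-1}$:
\[
V(y,f)=\sum_{l=1}^sQ_l(t_y)^2 .
\]

The Polynomial Bisection Least Squares loss ({\bf P-BLS}) has a parameter $\theta\in(0,1]$. Put
\[
L=\lfloor\log_2(1/\theta)\rfloor+1,\qquad s=\lceil(L-1)\log_23\rceil,\qquad t_y=N^{3y},
\]
where $N\ge4\cdot3^L$ is large enough that $2^{-L}+10/N<\theta$. The loss uses $L$ polynomials $P_1,\dots,P_L$ of degrees $1,3,\dots,3^{L-1}$, with scores $z\in\R^L$, and $s$ polynomials $Q_1,\dots,Q_s$ of degrees $1,2,\dots,2^{s-1}$, with scores $u\in\R^s$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-N,N]$ and vanishes outside $(-2N,2N)$, and let
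\begin{equation}\label{eq:phi}
\Phi_0(z,u)=\sum_{j=1}^L\eta^{2j}\,\frac{\sqrt{1+z_j^2}}{\prod_{l<j}(1+z_l^2)}\;+\;\eta^{2L+2}\,\chi(z_L)^2\,\|u\|^2 .
\end{equation}
Here $\eta>0$ is a small number, chosen in Lemma~\ref{lem:convex}, for which $\Phi_0$ is convex on $\BB$. We take
\[
\Phi(v)=\max_{v'\in\BB}\big\{\Phi_0(v')+\scal{\nabla\Phi_0(v')}{v-v'}\big\}.
\]
This function is convex, Lipschitz, even in each argument, and equal to $\Phi_0$ on $\BB$. In particular $\Phi\ge\Phi(0)>0$.

The first sum in \eqref{eq:phi} locates the likely labels. The polynomial $P_1$ changes sign at a median label. Since the nodes grow very quickly, the weight given to $P_j$ splits its optimality conditions into one equation for each interval of labels cut out by the earlier polynomials. That equation says that $P_j$ bisects the interval. After $L$ steps, every label of probability at least $\theta$ lies next to a root of $P_L$. The last term then applies P-LS to the few labels with this property.

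\begin{remark}[Related approaches]
The minimizers of P-LS are orthogonal polynomials of $\rho(x)$, whose connection with moments is classical \cite{gautschi}. Bisecting all earlier cells by a polynomial of geometrically growing degree is the idea of polynomial partitioning \cite{gk}. There the polynomial comes from a topological theorem, whereas here it has to minimize a convex risk. Very quickly growing coordinates are a familiar device in discrete geometry \cite{bmn}, and combining successive objectives with rapidly decreasing weights is a standard one in optimization.
\end{remark}

\section{Relaxation Error Analysis}\label{sec:theory}

Our main result is a comparison inequality with the same exponent as that of S-LS, at a rank and a dimension that are bounded independently of $T$.

\begin{theorem}\label{thm:main}
Let $V$ be P-LS or P-BLS, and let $D$ be the decoding for the class $\PP$ in Table~\ref{tab:main}. The rank and the dimension of $V$ satisfy the bounds in the table. There is a constant $C$, depending only on the loss, such that:
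\begin{enumerate}
\item For all $p\in\PP$ and $f\in\R^d$, $\ \reg_p(D(f))\le C\sqrt{\delta_p(f)}$. In particular $(V,D)$ is calibrated on $\PP$.
\item For every distribution of $(X,Y)$ and every measurable $f:\XX\to\R^d$,
\[
R(D(f))-R(b_\rho)\le\mathbb E\Big[\max_y\rho_y(X)\,\mathbf 1_{\{\rho(X)\notin\PP\}}\Big]+C\sqrt{\EE(f)-\EE^*}.
\]
For P-BLS the first term is at most $\theta$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}\hline
Loss & $\PP$ & Rank & Dimension\\\hline
P-LS & $\Sp_k$ & $\le\lceil\log_2\min\{2k,T\}\rceil$ & $<4k$\\\hline
P-BLS & $\HH_\theta$ & $<2+2.59\log_2(1/\theta)$ & $<4\,\theta^{-1.59}$\\\hline
\end{tabular}
\caption{The constants $2.59$ and $1.59$ are upper bounds for $\log_26$ and $\log_23$.}
\label{tab:main}
\end{table}

The exponent improves under the multiclass noise condition of \cite{mprs}. Let $\gamma(x)$ be the difference between the two largest entries of $\rho(x)$.

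\begin{corollary}\label{cor:noise}
Suppose that $\rho(X)\in\PP$ almost surely, and that $\mathbb P(\gamma(X)\le\tau)\le B_q\tau^q$ for some $q>0$ and all $\tau\in[0,1]$. Then, for both losses,
\[
R(D(f))-R(b_\rho)\le(1+B_q+C^2)\,(\EE(f)-\EE^*)^{\frac{q+1}{q+2}} .
\]
\end{corollary}

The next result shows that the floor cannot decrease faster than exponentially in the rank. It also shows that losses reading coordinates cannot achieve an exponential decrease.

\begin{theorem}\label{thm:lower}
Let $V$ be a convex loss in any dimension, and let $D$ be any decoding map.
\begin{enumerate}
\item If $V$ has rank at most $r$ and $T>2^r$, the floor on $\Sp_{2^r+1}$ is at least $1/(2^r+1)$.
\item If $V$ reads $r$ coordinates and $T>r!\,(r+1)^{r+1}$, the floor on $\Sp_{r+2}$ is at least $1/(r+2)$.
\end{enumerate}
\end{theorem}

Together the two theorems answer the question of the introduction.

\begin{corollary}\label{cor:rank}
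Let $\theta\in(0,1/2]$ and $\ell=\log_2\min\{T,1/\theta\}$. The least rank of a convex relaxation with floor at most $\theta$ on $\Delta$ lies between $\ell-1$ and $2.59\,\ell+2$. The same bounds hold for calibration on $\HH_\theta$. For $2\le k\le T$, the least rank for calibration on $\Sp_k$ is $\lceil\log_2k\rceil$ or $\lceil\log_2k\rceil+1$.
\end{corollary}

\begin{remark}
For large $T$, a loss must read at least $1/\theta-2$ coordinates to have floor $\theta$, and at least $k-1$ to be calibrated on $\Sp_k$. Taking inner products with dense code vectors, as SH-SVM does, is thus exponentially more economical than selecting outputs, as a label tree does. We do not know the best constant in front of $\ell$.
\end{remark}

\begin{remark}\label{rem:const}
The constant $C$ depends on $T$. Some such dependence is unavoidable when $d$ is bounded. Suppose that a loss satisfying part 1 of Theorem~\ref{thm:main} is $\Lambda$-Lipschitz, and that each $V(y,\cdot)$ has a minimizer $f_y$ of norm at most $B$. Then $D(f_y)=y$, and the inequality for point masses gives $\|f_y-f_{y'}\|\ge1/(\Lambda C^2)$ for $y\ne y'$. Comparing volumes, $T\le(1+2B\Lambda C^2)^d$. Our constants are much larger than this bound requires.
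\end{remark}

\section{Computational Aspects and Regularization Algorithms}\label{sec:algo}

\noindent{\bf Regularized Kernel Methods.}
Let each coordinate of $f$ belong to the reproducing kernel Hilbert space of a kernel $\kappa$. Given a sample $(x_i,y_i)_{i=1}^n$, we minimize $\frac1n\sum_iV(y_i,f(x_i))+\lambda\|f\|^2$. Put $K_{ii'}=\kappa(x_i,x_{i'})$ and $G^j_{ii'}=\scal{c^j_{y_i}}{c^j_{y_{i'}}}$. By Fenchel duality the solution is
\[
f^j=\frac1{2\lambda n}\sum_{i=1}^n\alpha_{ij}\,\kappa(x_i,\cdot)\,c^j_{y_i},\qquad j=1,\dots,r,
\]
where $\alpha_1,\dots,\alpha_n\in\R^r$ maximize
\[
\sum_{i,j}\alpha_{ij}t_{y_i}^{m_j}-\sum_i\Phi^*(\alpha_i)-\frac1{4\lambda n}\sum_j\sum_{i,i'}\alpha_{ij}K_{ii'}G^j_{ii'}\alpha_{i'j}.
\]
Each of the $r$ quadratic terms has the form of the one in the SH-SVM dual. For P-LS the problem separates into the $r$ linear systems $(K\odot G^j+\lambda nI)a^j=(t_{y_i}^{m_j})_{i\le n}$, where $a^j_i=\alpha_{ij}/(2\lambda n)$ and $\odot$ is the entrywise product.

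\subsection{Comparison of Problem Sizes}

SC-SVM and S-LS determine $n(T-1)$ coefficients, and a balanced label tree determines about $n\log_2T$. P-BLS determines $O(n\log(1/\theta))$ coefficients and P-LS determines $O(n\log k)$. The price is that exact consistency holds only on $\HH_\theta$ and $\Sp_k$, and Theorem~\ref{thm:lower} shows that some such restriction is necessary.

These counts are not running times. The code vectors of P-BLS need a number of digits linear in $T$, the problems are badly conditioned, and the decoding involves an optimization for each label. We therefore make no claim of practical efficiency. Note that the lower bounds also allow unlimited precision and arbitrary decoding.

\appendix

\section{Proofs of the Comparison Inequalities}

\subsection{Reduction to first order conditions}

Let $\mathcal F_0\subset\R^d$ be the compact set of predictions whose polynomials have all their roots in $[0,t_T]$. On $\mathcal F_0$ all scores have absolute value at most $M-1$.

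\begin{lemma}\label{lem:compact}
For a polynomial loss and any $p\in\Delta$, the infimum of $\EE_p$ is attained in $\mathcal F_0$.
\end{lemma}

\begin{proof}
Replace every complex root of every $P_j$ by the nearest point of the segment $[0,t_T]$. The new polynomials are real and monic, and no $|P_j(t_y)|$ has increased. Since $\Phi$ is convex and even in each argument, it is nondecreasing in the absolute value of each argument. So $\EE_p$ has not increased, and we may minimize over the compact set $\mathcal F_0$.
\end{proof}

It follows that $\delta_p(f)$ is jointly continuous in $(p,f)$. Hence the minima in Definition~\ref{def:code} are attained and $D$ is measurable.

\begin{lemma}\label{lem:foc}
Suppose that $\Phi$ agrees on $\BB$ with a smooth function. There is $C_0$ with the following property. Let $p\in\PP$, $f\in\R^d$ and $\delta=\delta_p(f)\le1$. Then there exist $p'\in\PP$ having $D(f)$ as a mode, and $\bar f\in\mathcal F_0$ with score vectors $\bar v_y\in\R^r$, such that
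\begin{equation}\label{eq:foc}
\Big|\sum_y\pi_y\,\partial_j\Phi(\bar v_y)\,H(t_y)\Big|\le C_0\sqrt\delta\,\max_y|H(t_y)|
\end{equation}
for $\pi\in\{p,p'\}$, all $j\le r$, and all real polynomials $H$ of degree less than $m_j$.
\end{lemma}

\begin{proof}
By the definition of $D$, some $p'\in\PP$ has mode $D(f)$ and satisfies $\delta_{p'}(f)\le\delta$. Let $\bar f\in\mathcal F_0$ minimize $\EE_{(p+p')/2}$. Then $\delta_p(\bar f)+\delta_{p'}(\bar f)\le\delta_p(f)+\delta_{p'}(f)\le2\delta$.

We may assume $\max_y|H(t_y)|=1$. Add $\pm\tau H$ to the $j$-th polynomial of $\bar f$, with $0<\tau\le1$. All score vectors remain in $\BB$, and $\EE_\pi$ decreases by at most $2\delta$. Let $\mu$ bound the second derivatives of $\Phi$ on $\BB$. By Taylor's formula, the left side of \eqref{eq:foc} is at most $2\delta/\tau+\mu\tau/2$. Take $\tau=\sqrt\delta$, or let $\tau\to0$ if $\delta=0$.
\end{proof}

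\subsection{The least squares loss}

\begin{lemma}\label{lem:moments}
There is $C_1$, depending only on $s\ge0$ and the nodes, with the following property. Let $Q_1,\dots,Q_s$ be monic of degrees $1,2,\dots,2^{s-1}$, with all roots in $[0,t_T]$. If $\xi\in\R^T$ has at most $2^s$ nonzero entries and $\sum_y\xi_y=0$, then
\[
\|\xi\|_\infty\le C_1\sum_{l=1}^s\ \sum_{0\le a<2^{l-1}}\Big|\sum_y\xi_y\,t_y^a\,Q_l(t_y)\Big| .
\]
\end{lemma}

\begin{proof}
The constant $1$ and the products $t^aQ_l$ are monic, and their degrees are $0,1,\dots,2^s-1$, each occurring once. They therefore form a basis of the polynomials of degree less than $2^s$. The change of basis from the monomials is unitriangular with bounded entries, so its inverse is bounded too.

For $y\in\operatorname{supp}\xi$, take the Lagrange polynomial that equals $1$ at $t_y$ and vanishes at the other nodes of the support. Its degree is less than $2^s$. There are finitely many such polynomials, so their coefficients in the new basis are uniformly bounded. Expand it in that basis and sum its values against $\xi$. The result is $\xi_y$, and the constant basis element contributes zero.
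\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1, for P-LS]
The rank is at most $s$ and the dimension is $2^s-1<4k$. Since the regret is at most $1$, we may assume $\delta\le1$. Apply Lemma~\ref{lem:foc} and put $\xi=p-p'$. This vector sums to zero and has at most $\min\{2k,T\}\le2^s$ nonzero entries. Since $\partial_l\Phi(\bar v_y)=2Q_l(t_y)$, inequality \eqref{eq:foc} with $H=t^a$ and Lemma~\ref{lem:moments} give $\|\xi\|_\infty=O(\sqrt\delta)$. As $D(f)$ is a mode of $p'$, we have $\reg_p(D(f))\le2\|\xi\|_\infty$.
\end{proof}

\subsection{Convexity of the bisection loss}

Write $\sigma(z)=z/\sqrt{1+z^2}$. Note that $|\sigma|\le1$, and that $|\sigma(z)|\ge1-1/N$ when $|z|\ge N$.

\begin{lemma}\label{lem:convex}
For all sufficiently small $\eta>0$, the function \eqref{eq:phi} is convex on $\BB$ and satisfies there
\begin{equation}\label{eq:grad}
\Big|\eta^{-2j}\,\partial_{z_j}\Phi_0(z,u)\prod_{l<j}(1+z_l^2)-\sigma(z_j)\Big|\le\frac1{4N},\qquad j=1,\dots,L .
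\end{equation}
\end{lemma}

\begin{proof}
The cube $\BB$ does not depend on $\eta$, and all estimates below are uniform on it. Let $\phi_j(z_1,\dots,z_j)$ be the $j$-th fraction in \eqref{eq:phi}. Terms before the $j$-th do not involve $z_j$, and later terms carry a factor $\eta^{2j+2}$ or smaller. So $\eta^{-2j}\partial_{z_j}\Phi_0=\partial_j\phi_j+O(\eta^2)$, which gives \eqref{eq:grad}.

Now take a direction $(a,b)\in\R^L\times\R^s$ and put $\tilde a_j=\eta^ja_j$. The second derivative of $\sum_j\eta^{2j}\phi_j$ in this direction is
\[
\sum_j\sum_{l,l'\le j}\eta^{2j-l-l'}\,\partial_l\partial_{l'}\phi_j\;\tilde a_l\tilde a_{l'}=\sum_j\partial_j^2\phi_j\;\tilde a_j^2+O(\eta)\|\tilde a\|^2 .
\]
Each $\partial_j^2\phi_j=(1+z_j^2)^{-3/2}\prod_{l<j}(1+z_l^2)^{-1}$ is bounded below on $\BB$ by a positive constant. The second derivative of $\chi(z_L)^2\|u\|^2$ in the same direction is
\[
2\,\|\chi b+2\chi'a_Lu\|^2+(2\chi\chi''-6\chi'^2)\,a_L^2\|u\|^2\ \ge\ -O(1)\,a_L^2 .
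\]
After multiplication by $\eta^{2L+2}$ this is at least $-O(\eta^2)\tilde a_L^2$. The total is nonnegative for small $\eta$.
\end{proof}

\subsection{Cells}

Fix real monic polynomials $P_1,\dots,P_L$ of degrees $1,3,\dots,3^{L-1}$, and put
\[
W_j=\prod_{l\le j}(1+P_l^2),\qquad W_0=1,\qquad \deg W_j=3^j-1 .
\]
Let $\ii=\sqrt{-1}$. A root $\zeta$ of $P_l+\ii$ is not real, and $w_\zeta(t)=(t-\zeta)(t-\bar\zeta)$ divides $1+P_l^2$. We say that a label $y$ is \emph{above} $\zeta$ if $t_y>N|\zeta|$, \emph{below} $\zeta$ if $t_y<|\zeta|/N$, and \emph{at} $\zeta$ otherwise. Consecutive nodes have ratio $N^3$, so at most one label is at $\zeta$.

Two labels belong to the same \emph{cell of level $j$} if they have the same position relative to every root of $P_1+\ii,\dots,P_j+\ii$. A cell is \emph{pinned} if it consists of a label at one of these roots, and \emph{free} otherwise. The only cell of level $0$ is $\YY$, and it is free. Every free cell of level $j\ge1$ is contained in a free cell of level $j-1$.

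\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(a)] For each cell $I$ of level $j$ there is a real polynomial $H$ of degree less than $3^j$ such that $|H(t_y)/W_j(t_y)-\mathbf 1_I(y)|\le8/N$ for all $y$.
\item[(b)] If $y$ is at no root of $P_j+\ii$, then $|P_j(t_y)|\ge2N$.
\item[(c)] The sign of $P_j(t_y)$ is constant on each free cell of level $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y$ is above $\zeta$, then $t_y-\zeta=t_y(1-x)$. If $y$ is below $\zeta$, then $t_y-\zeta=-\zeta(1-x)$. In both cases $x$ is complex and $|x|<1/N$. Since $N\ge12$, for $y$ not at $\zeta$ we get
\begin{equation}\label{eq:w}
1-\frac2N\le\frac{\max\{t_y,|\zeta|\}^2}{w_\zeta(t_y)}\le1+\frac4N\le2 .
\end{equation}

(a) Let $\zeta$ be a root of $P_l+\ii$ with $l\le j$. We claim that the indicators of the sets $\{y\text{ above }\zeta\}$ and $\{y\text{ not below }\zeta\}$ are each approximated within $4/N$, at all nodes, by a real polynomial of degree at most two divided by $w_\zeta$.

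If no label is at $\zeta$, the two sets coincide, and $t^2/w_\zeta(t)$ works by \eqref{eq:w}. If a label $y_0$ is at $\zeta$, put
\[
h^+(t)=\frac{t\,(t-t_{y_0})}{w_\zeta(t)},\qquad h^-(t)=\frac{|\zeta|^2\,(1-t/t_{y_0})}{w_\zeta(t)} .
\]
Both vanish at $t_{y_0}$. For $y>y_0$ we have $t_{y_0}/t_y\le N^{-3}$ and $|\zeta|/t_y\le N^{-2}$. So $y$ is above $\zeta$, and \eqref{eq:w} gives
\[
|h^+(t_y)-1|\le\frac4N,\qquad |h^-(t_y)|\le2\,\frac{|\zeta|}{t_y}\,\frac{|\zeta|}{t_{y_0}}\le\frac2N .
\]
For $y<y_0$ we have $t_y/t_{y_0}\le N^{-3}$ and $t_y/|\zeta|\le N^{-2}$. So $y$ is below $\zeta$, and
\[
|h^-(t_y)-1|\le\frac4N,\qquad |h^+(t_y)|\le2\,\frac{t_y}{|\zeta|}\,\frac{t_{y_0}}{|\zeta|}\le\frac2N .
\]
Thus $h^+$ and $1-h^-$ prove the claim.

As $\zeta$ varies, these sets, together with $\emptyset$ and $\YY$, form a chain of final segments of $\YY$. Every cell is the difference of two members of the chain. Since $w_\zeta$ divides $W_j$, each approximant has the form $H/W_j$ with $\deg H\le\deg W_j$, and so do the constants $0$ and $1$. Subtracting two of them proves (a).

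(b) Each factor of $|P_j(t_y)+\ii|=\prod_\zeta|t_y-\zeta|$ is at least $t_y/2\ge N^3/2$. Hence $|P_j(t_y)|\ge N^3/2-1\ge2N$.

(c) We have $|\arg(1-x)|\le2/N$ when $|x|<1/N$. On a free cell, the argument of $P_j(t_y)+\ii$ therefore varies by at most $4\cdot3^{j-1}/N\le1$. The cosine of this argument is $\sigma(P_j(t_y))$, so it also varies by at most $1$. By (b) its absolute value exceeds $1/2$, so it cannot change sign.
\end{proof}

\subsection{The bisection loss}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1, for P-BLS]
The rank is at most $L+s=1+\lceil(L-1)\log_26\rceil$. The dimension is $(3^L-1)/2+2^s-1<4\cdot3^{L-1}$. Since $L-1\le\log_2(1/\theta)$, these give the entries of Table~\ref{tab:main}.

Choose $\delta_0\in(0,1]$ such that
\begin{equation}\label{eq:d0}
2(1+M^2)^L\,\eta^{-2L}\,C_0\sqrt{\delta_0}\le\frac1{2N}.
\end{equation}
Let $p\in\HH_\theta$ and $\delta=\delta_p(f)$. If $\delta>\delta_0$, the regret is at most $1\le\sqrt{\delta/\delta_0}$. Assume from now on that $\delta\le\delta_0$. Take $p'$ and $\bar f$ from Lemma~\ref{lem:foc}, let $P_j$ and $Q_l$ be the polynomials of $\bar f$, and let $\pi$ be either $p$ or $p'$.

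\emph{Step 1: each polynomial bisects the previous cells.}
Let $1\le j\le L$, let $I$ be a cell of level $j-1$, and take $H$ from Lemma~\ref{lem:cells}(a). Then $\deg H<3^{j-1}=\deg P_j$. The function $h=H/W_{j-1}$ satisfies $|h(t_y)|\le2$, so $|H(t_y)|\le2(1+M^2)^L$. By \eqref{eq:grad}, \eqref{eq:foc} and \eqref{eq:d0},
\[
\Big|\sum_y\pi_y\,\sigma(P_j(t_y))\,h(t_y)\Big|\le\frac1{2N}+\eta^{-2j}\Big|\sum_y\pi_y\,\partial_{z_j}\Phi(\bar v_y)\,H(t_y)\Big|\le\frac1N .
\]
Replacing $h$ by $\mathbf 1_I$ gives $|\sum_{y\in I}\pi_y\sigma(P_j(t_y))|\le9/N$.

Suppose that on a set $J\subseteq I$ the values $P_j(t_y)$ have constant sign and absolute value at least $N$. Then $(1-1/N)\pi(J)-\pi(I\setminus J)\le9/N$, and hence
\begin{equation}\label{eq:half}
2\pi(J)\le\pi(I)+10/N .
\end{equation}
By Lemma~\ref{lem:cells}(b,c), this applies to every free cell $J$ of level $j$ and the free cell $I$ of level $j-1$ that contains it. By induction, every free cell of level $j$ has $\pi$-probability at most $2^{-j}+10/N$.

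\emph{Step 2: the cutoff keeps all likely labels and few others.}
Put $\omega_y=\chi(P_L(t_y))^2$. If $\omega_y\ne1$, then $|P_L(t_y)|>N$. So \eqref{eq:half} applies with $j=L$, $J=\{y\}$, and $I$ the cell of level $L-1$ containing $y$. If $I$ is pinned, then $I=\{y\}$ and $\pi_y\le10/N$. If $I$ is free, then $\pi_y\le2^{-L}+10/N$. In both cases $\pi_y<\theta$. As $p,p'\in\HH_\theta$, we conclude that $\omega_y=1$ at every mode of $p$ and at every mode of $p'$.

On the other hand, if $\omega_y\ne0$, then $y$ is at a root of $P_L+\ii$ by Lemma~\ref{lem:cells}(b). There are at most $3^{L-1}\le2^s$ such labels.

\emph{Step 3: comparing the labels that are kept.}
The numbers $\beta=\sum_y\omega_yp_y$ and $\beta'=\sum_y\omega_yp'_y$ lie in $[\theta,1]$. Put
\[
\xi_y=\omega_y\,(p_y/\beta-p'_y/\beta').
\]
This vector sums to zero and has at most $2^s$ nonzero entries. We have the exact identity $\partial_{u_l}\Phi(\bar v_y)=2\eta^{2L+2}\omega_yQ_l(t_y)$. So \eqref{eq:foc} with $H=t^a$ and Lemma~\ref{lem:moments} give $\|\xi\|_\infty\le C_2\sqrt\delta$, where $C_2$ depends only on the loss.

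Let $y^*$ be a mode of $p$, and recall that $\hat y=D(f)$ is a mode of $p'$. Since $\omega_{y^*}=\omega_{\hat y}=1$,
\[
\reg_p(\hat y)\le\frac{p_{y^*}-p_{\hat y}}\beta=\frac{p'_{y^*}-p'_{\hat y}}{\beta'}+\xi_{y^*}-\xi_{\hat y}\le2C_2\sqrt\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Use part 1 where $\rho(x)\in\PP$, and bound the regret by $\max_y\rho_y(x)$ elsewhere. Then integrate and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
We use the standard splitting argument \cite{bjm,mprs}. Let $e=\EE(f)-\EE^*$. The case $e\ge1$ is trivial, and the case $e=0$ follows from Theorem~\ref{thm:main}. A nonzero regret at $x$ is at least $\gamma(x)$. So the inputs with regret at most $\tau$ contribute at most $B_q\tau^{q+1}$ to the excess risk. The others contribute at most $\mathbb E[\reg^2]/\tau\le C^2e/\tau$. Take $\tau=e^{1/(q+2)}$.
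\end{proof}

\section{Proofs of the Lower Bounds}

Write $V_y=V(y,\cdot)$, and let $U_y$ be the row space of the linear part of $A_y$. Then $\dim U_y\le r$, and $V_y$ is invariant under translations by $U_y^\perp$. Hence the conjugate $V_y^*$ is infinite outside $U_y$. The following lemma is a quantitative form of the argument used in \cite{ra} to bound the dimension.

\begin{lemma}\label{lem:circuit}
Let $S\subseteq\YY$ have $k$ elements. Suppose that the floor on the distributions supported in $S$ is less than $1/k$. Then there are vectors $g_y\in U_y$, $y\in S$, that sum to zero and span a space of dimension $k-1$.
\end{lemma}

\begin{proof}
For finite convex functions on $\R^d$, the conjugate of a sum is the infimal convolution of the conjugates, and the infimum is attained \cite[Theorem 16.4]{rock}. Evaluating at $0$ gives vectors $g_y$ with
\[
\sum_{y\in S}g_y=0,\qquad \inf\sum_{y\in S}V_y=-\sum_{y\in S}V_y^*(g_y).
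\]
Each $V_y^*(g_y)$ is finite, so $g_y\in U_y$. The functions $e_y(f)=V_y(f)+V_y^*(g_y)-\scal{g_y}f$ are nonnegative, and their sum has infimum zero. Choose $f_n$ with $e_y(f_n)\to0$ for all $y\in S$. Passing to a subsequence, assume that $D(f_n)=j$ is constant. If $p$ is supported in $S$ and $\sum_yp_yg_y=0$, then $\EE_p$ differs from $\sum_yp_ye_y$ by a constant, so $\delta_p(f_n)\to0$.

Suppose that the span has dimension less than $k-1$. Then $\sum_yv_yg_y=0$ for some nonconstant $v\in\R^S$. After adding a constant and rescaling, $\min v=0$ and $\max v=1$. Put $\nu=\sum_yv_y$. The sequence $f_n$ is minimizing for both distributions $v/\nu$ and $(1-v)/(k-\nu)$. If $j\notin S$, its regret under the first is $1/\nu\ge1/k$. If $j\in S$, its two regrets are $(1-v_j)/\nu$ and $v_j/(k-\nu)$. The numerators sum to $1$ and the denominators to $k$, so one regret is at least $1/k$. Either case contradicts the hypothesis.
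\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
1. Suppose that the floor is less than $1/(2^r+1)$. Then Lemma~\ref{lem:circuit} applies to every set $S$ of size $k\le2^r+1$. Put $U_S=\sum_{y\in S}U_y$ and $d_k=\max_{|S|=k}\dim U_S$. We have $d_1\le r$ and $d_k\ge k-1$.

For $k\ge2$ consider the natural map
\[
U_S\longrightarrow\bigoplus_{y\in S}U_S/U_{S\setminus\{y\}} .
\]
It is onto, because $U_y$ maps onto the $y$-th summand and to zero in the others. Its kernel contains every $g_y$, because $g_y$ lies in $U_y$ and is also minus the sum of the other vectors. Counting dimensions gives
\[
\sum_{y\in S}\dim U_{S\setminus\{y\}}\ge(k-1)(\dim U_S+1),
\]
which is Han's inequality \cite{han} for subspaces with an additional term. Hence $k\,d_{k-1}\ge(k-1)(d_k+1)$. Since dimensions are integers,
\begin{equation}\label{eq:rec}
d_k\le d_{k-1}+\Big\lfloor\frac{d_{k-1}}{k-1}\Big\rfloor-1 .
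\end{equation}

We claim that, for $a\ge1$ and $k\le2^r+1$,
\[
d_k\le(r-a)k+2^a-1\qquad\text{whenever }2^{a-1}\le k\le2^a .
\]
For $k=a=1$ this says $d_1\le r$. At $k=2^a$ the bounds for $a$ and $a+1$ agree. Suppose the bound holds at $k-1$, where $2^{a-1}\le k-1<2^a$. Since $2^a-1<2(k-1)$, the integer part in \eqref{eq:rec} is at most $r-a+1$, and the bound follows at $k$. This proves the claim. Taking $k=2^r+1$ and $a=r+1$ gives $d_k\le2^r-2<k-1$, a contradiction.

2. Let $k=r+2$. Add dummy coordinates so that every label reads exactly $r$. The sunflower lemma \cite{er} states that among more than $r!(k-1)^r$ distinct $r$-element sets there are $k$ whose pairwise intersections all equal one set $Z$. Since $T>r!(k-1)^{r+1}$, either this lemma applies to the sets read by the labels, or $k$ labels read the same set. In both cases we obtain a set $S$ of $k$ labels, any two of which share exactly the coordinates in a set $Z$ with $|Z|\le r$.

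If vectors $g_y\in U_y$, $y\in S$, sum to zero, they all vanish outside $Z$. Their span then has dimension at most $r<k-1$. By Lemma~\ref{lem:circuit}, the floor is at least $1/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
If a loss of rank $r$ has floor at most $\theta$, Theorem~\ref{thm:lower} gives $2^r\ge\min\{T,1/\theta-1\}\ge2^{\ell-1}$. For the upper bound, use P-BLS if $1/\theta\le T$, and P-LS with $k=T$ otherwise. Both are calibrated on $\HH_\theta$, which implies a floor of at most $\theta$ on $\Delta$. Finally, calibration on $\Sp_k$ forces $2^r\ge k$ by Theorem~\ref{thm:lower}, and P-LS has rank at most $\lceil\log_2k\rceil+1$.
\end{proof}

\end{document}
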